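\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}

\title{Sharp limits on the strength of paradoxical evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chikina and Pegden showed that when only successful studies are published and the level of interest in a hypothesis is unknown, a weak success can lower the posterior probability of the hypothesis. In their examples the evidence must be improvable: its likelihood ratio $\ell$ is below the likelihood ratio $B$ of a success of unspecified type.

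We determine how far beyond $B$ the paradox extends in their Poisson model, when the prior on interest is arbitrary and the paradox is required on typical long publication records rather than on all records. For true hypotheses, the threshold is the solution of $(\ell-1)/\log\ell=B$. Below it, suitable priors make one more success lower the posterior with probability near $1$, even if no stronger study exists. Above it, long paradoxical records are exponentially unlikely for every prior, and we find the optimal exponent. For false hypotheses, the threshold solves $\ell\log\ell/(\ell-1)=B$. When interest may change over time, no finite strength is safe. In that setting we find the largest possible long-run fraction of paradoxical successes, and the sharp bound on the probability that the first success is paradoxical.
\end{abstract}

\section{Introduction}

A reader of a literature that omits its failures cannot tell how many attempts lie behind the successes on display. This is a familiar reason to give a positive finding less weight than its error rates suggest \cite{ioannidis}. Chikina and Pegden \cite{CP} showed that the correct weight can be negative. In their model, an unknown level of interest governs the number of weak and strong studies of a hypothesis. A weak success suggests that interest is high, which makes a shortage of strong successes more damaging. For sufficiently dispersed gamma priors on interest, every weak success lowers the probability that the hypothesis is true. They call this the \emph{improvable evidence paradox}.

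Their explanation suggests that the best available evidence should be safe. Measure the strength of a success by the ratio $\ell$ of power to false-positive rate, and let $B$ be the same ratio for all studies pooled. Every paradox in \cite{CP} concerns evidence with $\ell<B$. Moreover, a short argument shows that no prior makes evidence with $\ell\ge B$ paradoxical on \emph{every} publication record. A reader, however, sees only the record that actually arises. We ask how strong evidence can be and still be paradoxical on that record.

The answer is given by two thresholds, $\ell_\T$ for true hypotheses and $\ell_\F$ for false ones. Both exceed $B$, and for large $B$ they are asymptotic to $B\log B$ and $e^B$. Below the relevant threshold, there are priors of arbitrarily small variance under which the record is almost certainly long and paradoxical. Above it, long paradoxical records are exponentially unlikely, uniformly over all priors (Theorem \ref{t.static}). In particular, \textbf{for suitable priors, one more success is almost certain to count against a hypothesis even when all studies are identical, so that no better evidence could have been produced.}

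We then let interest change over time, possibly in response to what has been published. The same thresholds mark the strength up to which asymptotically all successes can be paradoxical. Beyond them a positive fraction can still be paradoxical, and we determine the largest such fraction exactly (Theorem \ref{t.dynamic}). Finally, we find the sharp bound on the probability that the very first success is paradoxical (Theorem \ref{t.first}).

\section{An illustration with identical studies}

Imagine a journal of dietary supplements that prints every successful trial and no others. All trials have power $.8$ and false-positive rate $.05$, so a success has strength $16$. Half of all supplements work. Independently of this, half are obscure and half are fashionable. The number of trials is Poisson, with mean $10$ for an obscure supplement and $300$ for a fashionable one. Our reader does not know which supplements are fashionable.

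An obscure supplement yields on average $8$ papers if it works and $.5$ if it does not. A fashionable one yields $240$ or $15$. A supplement with about a dozen papers therefore has two plausible descriptions: obscure and effective, or fashionable and useless. The second predicts \emph{more} papers than the first, and each additional paper multiplies the odds of effectiveness by about $8/15$. With $6$, $12$ and $18$ successful trials, the probability that the supplement works is about $96\%$, $37\%$ and $1\%$.

This happens because the two explanations differ in interest by a factor of $30$, which outweighs the strength $16$. To defeat stronger evidence we would need a wider gap. But a wide gap can undo the effect. If fashionable supplements received $3000$ trials, a useless one would yield about $150$ papers. A skeptic shown $8$ papers would then attribute them to an obscure supplement that got lucky, and a ninth would count in the supplement's favor. Our thresholds give the widest gap that still supplies a competitive explanation. The upper bounds show that no other prior can do better.

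\section{Predictive value of one more success}

We use the model of \cite{CP}, allowing any finite number of study types. Type $i$ has a frequency $c_i>0$, a false-positive rate $\alpha_i>0$ and a power $\gamma_i>0$.
\begin{itemize}
\item A hypothesis $H$ is true with some probability in $(0,1)$. Independently, an interest level $\cI>0$ is drawn from a prior.
\item Given these, the numbers of successes of the various types are independent Poisson variables. Type $i$ has mean $c_i\gamma_i\cI$ if $H$ is true and $c_i\alpha_i\cI$ if $H$ is false.
\item The observer sees only these counts, which we call the \emph{record}. Their sum is its \emph{length}.
\end{itemize}
We write $\PP_\T$ and $\PP_\F$ for probability given that $H$ is true or false, and $\E_\T,\E_\F$ for the corresponding expectations. Put
\[
a=\sum_i c_i\alpha_i,\qquad b=\sum_i c_i\gamma_i,\qquad B=\frac ba,\qquad \ell_i=\frac{\gamma_i}{\alpha_i}.
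\]
We assume $B>1$. Throughout, we fix one \emph{distinguished} type, whose strength $\ell$ is greater than $1$.

A record with counts $n_i$ and length $n$ has Bayes factor
\[
\prod_i\ell_i^{\,n_i}\cdot\frac{\E[\cI^ne^{-b\cI}]}{\E[\cI^ne^{-a\cI}]}.
\]
One more distinguished success therefore multiplies the odds of $H$ by $\ell/D(n)$, where
\begin{equation}\label{eq.discount}
D(n)=\frac{m_a(n)}{m_b(n)},\qquad m_s(n)=\frac{\E[\cI^{n+1}e^{-s\cI}]}{\E[\cI^ne^{-s\cI}]}.
\end{equation}
Here $m_a(n)$ is the posterior mean of $\cI$ supposing that $H$ is false, and $m_b(n)$ is the posterior mean supposing that it is true. We call $D(n)$ the \emph{discount}. A gamma prior of rate $\beta$ gives
\begin{equation}\label{eq.gamma}
D(n)=\frac{\beta+b}{\beta+a}<B.
\end{equation}
The condition in the main theorem of \cite{CP} says that this constant exceeds the strength of a weak success.

\section{Paradoxical records and the main result}

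\begin{definition}
A record is \emph{paradoxical} if adding one distinguished success to it lowers the posterior probability of $H$. Equivalently, its length $n$ satisfies $D(n)>\ell$. We let $\cP_n$ be the event that the observed record is paradoxical and has length at least $n$.
\end{definition}

The paradox of \cite{CP} is the case where all records are paradoxical. By \eqref{eq.gamma}, this is possible whenever $\ell<B$. It is impossible for $\ell\ge B$. Indeed, let $q_b(n)$ and $q_a(n)$ be the probabilities of length $n$ under $\PP_\T$ and $\PP_\F$. Then
\[
q_b(0)<q_a(0),\qquad \frac{q_b(n+1)}{q_a(n+1)}=\frac{B}{D(n)}\cdot\frac{q_b(n)}{q_a(n)}.
\]
If $D(n)>B$ for all $n$, then $q_b(n)<q_a(n)$ for all $n$, although both sequences sum to $1$.

To describe what happens on typical records, define $\ell_\T,\ell_\F>1$ by
\begin{equation}\label{eq.thresholds}
\frac{\ell_\T-1}{\log\ell_\T}=B,\qquad \frac{\ell_\F\log\ell_\F}{\ell_\F-1}=B.
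\end{equation}
The functions $(x-1)/\log x=\int_0^1x^u\,du$ and $x\log x/(x-1)=1/\int_0^1x^{-u}\,du$ increase from $1$ to $\infty$ on $x>1$, so the solutions are unique. Since the first function lies strictly between $\sqrt x$ and $x$,
\[
B<\ell_\T<B^2<\ell_\F.
\]
As $B\to\infty$, we have $\ell_\T\sim B\log B$ and $\ell_\F\sim e^B$. Finally, put
\[
\psi(x)=x-1-\log x,\qquad z_\T=\frac{B\log\ell}{\ell-1},\qquad z_\F=\frac{\ell\log\ell}{B(\ell-1)}.
\]
The function $\psi$ vanishes at $1$, decreases on $(0,1]$ and increases on $[1,\infty)$. Note that $\ell>\ell_\T$ means $z_\T<1$, and $\ell>\ell_\F$ means $z_\F>1$.

\begin{theorem}\label{t.static}
Fix the study types, and let $h\in\{\T,\F\}$.
\begin{enumerate}
\item[(a)] Suppose $\ell<\ell_h$. For every $n$ and every $\varepsilon>0$, there is a prior on three points, with variance less than $\varepsilon$, for which
\[
\PP_h(\cP_n)>1-\varepsilon.
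\]
If $\ell<\ell_\T$, one prior achieves this for both values of $h$.
\item[(b)] Suppose $\ell>\ell_h$. For every prior and every $n\ge1$,
\[
\PP_h(\cP_n)\le\frac{e^{-n\psi(z_h)}}{1-e^{-\psi(z_h)}}.
\]
The exponent is optimal: as $n\to\infty$, the supremum of $\PP_h(\cP_n)$ over all priors is $\exp(-n\psi(z_h)+O(\log n))$.
\end{enumerate}
\end{theorem}
\noindent All three of our theorems are proved in Section \ref{s.proofs}.

When there is only one type of study, $\ell=B<\ell_\T$, so part (a) always applies. With two types, it applies to the stronger type whenever the weaker type is sufficiently rare.

For a numerical example, take the two designs considered in \cite{CP}: weak studies with $(\alpha,\gamma)=(.05,.2)$ and strong studies with $(\alpha,\gamma)=(.01,.9)$. Give each frequency $1$. Then
\[
B\approx18.3,\qquad \ell_\T\approx81.7,\qquad \ell_\F\approx9\times10^7.
\]
A strong success has strength $90$ and is never paradoxical under a gamma prior. Over all priors, it narrowly clears the threshold for true hypotheses, and misses the threshold for false ones by six orders of magnitude.

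\begin{remark}\label{r.delete}
Part (a) also applies to the studies already published. For the priors we construct, with probability near $1$, deleting any one distinguished success from the observed record would raise the posterior probability of $H$.
\end{remark}

\section{Interest that changes over time}

We now let successes appear in continuous time, and the record includes their dates. An \emph{interest process} is specified as follows.
\begin{itemize}
\item A hidden variable $\omega$, of any kind, is drawn independently of the truth of $H$.
\item The interest $I(t)\ge0$ is a measurable function of $t$, of $\omega$, and of the record before time $t$.
\item Successes of type $i$ arrive at rate $c_i\gamma_iI(t)$ if $H$ is true and $c_i\alpha_iI(t)$ if $H$ is false.
\end{itemize}
For each $\omega$, we assume that $I$ is bounded over all times and records, and that after any finite record its integral would diverge if nothing more were published. Successes then occur at times $t_1<t_2<\cdots$ tending to infinity. The previous model is the case of constant interest, observed up to time $1$.

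We call a success \emph{paradoxical} if the posterior probability of $H$ is lower just after it than just before it. Among the first $n$ successes, let $A_n$ be the number of the distinguished type, and let $Z_n$ be the number of these that are paradoxical. Define
\[
\varphi_\T=\begin{cases}1&\ell\le\ell_\T,\\[2pt] \dfrac{\psi(1/B)}{\psi(\ell/B)}&\ell>\ell_\T,\end{cases}
\qquad\qquad
\varphi_\F=\begin{cases}1&\ell\le\ell_\F,\\[2pt] \dfrac{\psi(B)}{\psi(B/\ell)}&\ell>\ell_\F.\end{cases}
\]
By \eqref{eq.signs} below, $0<\varphi_h<1$ when $\ell>\ell_h$.

\begin{theorem}\label{t.dynamic}
Fix the study types.
\begin{enumerate}
\item[(a)] For every interest process and each $h\in\{\T,\F\}$, we have $\E_hZ_n\le\varphi_h\,\E_hA_n$ for all $n$, and
\[
\limsup_{n\to\infty}Z_n/A_n\le\varphi_h\qquad\text{$\PP_h$-almost surely.}
\]
\item[(b)] There is a single interest process for which $Z_n/A_n\to\varphi_h$ holds $\PP_h$-almost surely for both values of $h$. It ignores the record, stays between two positive constants, and almost surely equals $1$ from some time onward.
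\item[(c)] If interest is constant in time and $\ell>\ell_h$, then $\PP_h$-almost surely only finitely many distinguished successes are paradoxical.
\end{enumerate}
\end{theorem}

Parts (b) and (c) show that the mere possibility of a change in interest matters. In (b) the interest is eventually constant, but the observer can never be certain that its last change has passed. For fixed $B$ and large $\ell$, the fraction $\varphi_\T$ is of order $1/\ell$, while $\varphi_\F$ is of order $1/\log\ell$.

A long record will usually have brought the posterior close to $0$ or $1$. The next result concerns an observer who has yet to see any success.

\begin{theorem}\label{t.first}
Let $d\ge1$ satisfy $d\ell>B$. Let $P_h$ be the $\PP_h$-probability that the first success divides the odds of $H$ by more than $d$, given that it is of the distinguished type. For every interest process,
\[
P_\T\le\Big(\frac{B}{d\ell}\Big)^{B/(B-1)},\qquad P_\F\le\Big(\frac{B}{d\ell}\Big)^{1/(B-1)}.
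\]
For every $\varepsilon>0$, one interest process comes within $\varepsilon$ of both bounds. This remains so if we count only outcomes in which the posterior just before the success is within $\varepsilon$ of the prior probability of $H$.
\end{theorem}

In the numerical example above, as many as about $85\%$ of the strong successes for a true hypothesis can be paradoxical in the long run, and no more. If the first success is strong, the sharp bounds on the probability that it is paradoxical are about $19\%$ for a true hypothesis and $91\%$ for a false one. For a more than tenfold drop in the odds, they are about $1.6\%$ and $80\%$.

\section{Discussion and scope}

Improvability is exactly what is needed for some prior to make evidence paradoxical on all records. It is not needed on typical records. Nor is a prior of small variance a safeguard, as the gamma case in \cite{CP} might suggest. The discount compares the best explanation of the record if $H$ is true with the best explanation if $H$ is false. One of these may rest on a level of interest that has very little prior mass.

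Our results are worst-case statements. The priors in Theorem \ref{t.static}(a) have large means and widely separated atoms, and we do not claim that they, or the extremal interest processes, describe any real field. In the constructions with long records, the paradox changes odds that are already extreme. The observer is not misled: a success may be bad news while the record as a whole strongly supports $H$. Theorem \ref{t.static} does not address the boundary case $\ell=\ell_h$.

The upper bounds can be used without specifying a prior on interest, but they do depend on the rest of the model. The error rates and the relative frequencies $c_i$ are known, and interest depends on the truth only through the published record. Appendix \ref{s.failures} applies the bounds to a literature that publishes some of its failures.

Other mechanisms by which favorable data become unfavorable are known. Gunn et al.\ \cite{gunn} obtain one from a hidden failure shared by all measurements. Chambers and Healy \cite{CH} construct noise distributions under which a higher signal gives a lower posterior; see also \cite{heinsalu}. Here the studies are fixed and unbiased, and only their number is uncertain. Nissen et al.\ \cite{nissen} and Sun and Guo \cite{sun} show how publication bias misleads readers who do not correct for it, whereas our observer corrects for it exactly. In survival analysis, it is well known that unobserved heterogeneity can distort or reverse a comparison of hazards \cite{vaupel,post}. Theorem \ref{t.first} can be read as a sharp bound on such reversals under a time-varying frailty. We know of no earlier bounds of the kind proved here.

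Several of our tools are borrowed. The constructions for long records use Berk's principle \cite{berk} that a misspecified posterior concentrates on the explanation closest in relative entropy. The first inequality in Lemma \ref{l.jensen} is a Poisson analogue of one used by Jiang and Zhang \cite{JZ} for Gaussian mixtures. Lemma \ref{l.budget} combines the data-processing inequality with the classical formula for the relative entropy of point processes, whose connection with mismatched estimation is developed by Atar and Weissman \cite{AW}. Its almost-sure form uses an interpolation of intensities familiar from the theory of Hellinger processes \cite{JS}. We prove the versions we need.

\section{Proofs}\label{s.proofs}

Implied constants may depend on the study types and on other fixed parameters. The thresholds enter through the identities
\begin{equation}\label{eq.signs}
\psi\Big(\frac\rho B\Big)-\psi\Big(\frac1B\Big)=\frac{\rho-1}{B}-\log\rho,\qquad
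\psi\Big(\frac B\rho\Big)-\psi(B)=\log\rho-\frac{B(\rho-1)}{\rho}.
\end{equation}
For $\rho>1$, the first difference has the sign of $\rho-\ell_\T$ and the second has the sign of $\rho-\ell_\F$.

\subsection*{Constant interest}

Write $p_n(x)=e^{-x}x^n/n!$, so that $q_s(n)=\E\,p_n(s\cI)$. For $n\ge1$, the function $p_n$ increases on $[0,n]$ and decreases on $[n,\infty)$, and
\begin{equation}\label{eq.poisson}
p_n(nz)=p_n(n)e^{-n\psi(z)},\qquad 1\ge p_n(n)=\Theta(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t.static}(a)]
Fix $\rho$ with $\max(\ell,B)<\rho<\ell_h$, choosing $\rho<\ell_\T$ if $\ell<\ell_\T$. For large $x$, give mass $x^{-3}$ to each of $x/\rho$ and $\rho x$, and the remaining mass to $x$. This prior has variance $O(1/x)$.

Let $s=b$ if $H$ is in fact true and $s=a$ if it is false. By Chebyshev's inequality, the length of the record is within $x^{2/3}$ of $sx$ with probability tending to $1$. For any $k$ with $|k-sx|\le2x^{2/3}$ and any fixed $y>0$,
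\[
\frac{p_k(ysx)}{p_k(sx)}=y^ke^{-(y-1)sx}=\exp\big(-sx\psi(y)+O(x^{2/3})\big).
\]
The prior masses contribute only $O(\log x)$ to the exponent. Thus, supposing either truth value, the posterior concentrates on the atom whose predicted length $ysx$ has the smallest value of $\psi(y)$. We list the values of $y$ for the atoms $x/\rho$, $x$, $\rho x$.
\begin{itemize}
\item If the supposed truth value is the actual one, they are $1/\rho$, $1$, $\rho$. The posterior concentrates on $x$.
\item If $H$ is true but supposed false, they are $1/(\rho B)$, $1/B$, $\rho/B$. When $\rho<\ell_\T$, \eqref{eq.signs} gives $\psi(\rho/B)<\psi(1/B)<\psi(1/(\rho B))$. The posterior concentrates on $\rho x$.
\item If $H$ is false but supposed true, they are $B/\rho$, $B$, $\rho B$. When $\rho<\ell_\F$, \eqref{eq.signs} gives $\psi(B/\rho)<\psi(B)<\psi(\rho B)$. The posterior concentrates on $x/\rho$.
\end{itemize}
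In each case covered by the theorem, $D(k)\to\rho>\ell$ uniformly over these $k$. Taking $x$ large proves part (a). With probability tending to $1$, the range of $k$ also includes the observed length minus one, which proves Remark \ref{r.delete}.
\end{proof}

For the upper bound, we control the probability of a length by the posterior means it produces.

\begin{lemma}\label{l.jensen}
For every prior and every $n\ge1$,
\begin{gather}
q_s(n)\le p_n\big(s\,m_s(n)\big)\qquad(s=a,b),\label{eq.j1}\\
B^ne^{-(b-a)m_a(n)}\le\frac{q_b(n)}{q_a(n)}\le B^ne^{-(b-a)m_b(n)}.\label{eq.j2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\mu$ be the prior. The probability measure $\nu_s(dx)=p_n(sx)\mu(dx)/q_s(n)$ has mean $m_s(n)$, and
\begin{gather*}
\frac1{q_s(n)}=\int\frac{\nu_s(dx)}{p_n(sx)},\qquad
\frac{q_b(n)}{q_a(n)}=\int B^ne^{-(b-a)x}\,\nu_a(dx),\\
\frac{q_a(n)}{q_b(n)}=\int B^{-n}e^{(b-a)x}\,\nu_b(dx).
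\end{gather*}
All three integrands are log-convex in $x$, hence convex. Apply Jensen's inequality to each.
\end{proof}

\begin{lemma}\label{l.point}
Suppose $\ell>\ell_h$. For every prior and every $n\ge1$ with $D(n)>\ell$, the $\PP_h$-probability that the record has length $n$ is at most $p_n(nz_h)\le e^{-n\psi(z_h)}$.
\end{lemma}
\begin{proof}
First let $h=\T$, and put $x=n\log\ell/(a(\ell-1))$. Then
\[
bx=nz_\T<n<a\ell x,\qquad p_n(a\ell x)=p_n(ax).
\]
If $m_b(n)\le x$, then \eqref{eq.j1} gives $q_b(n)\le p_n(bx)$. Otherwise $m_a(n)>\ell m_b(n)>\ell x$, and \eqref{eq.j1} gives $q_a(n)\le p_n(a\ell x)=p_n(ax)$. By \eqref{eq.j2},
\[
q_b(n)\le p_n(ax)B^ne^{-(b-a)x}=p_n(bx).
\]

Now let $h=\F$, and put $y=n\ell\log\ell/(b(\ell-1))$. Then
\[
by/\ell<n<nz_\F=ay,\qquad p_n(by/\ell)=p_n(by).
\]
If $m_a(n)\ge y$, then \eqref{eq.j1} gives $q_a(n)\le p_n(ay)$. Otherwise $m_b(n)<m_a(n)/\ell<y/\ell$, and \eqref{eq.j1} gives $q_b(n)\le p_n(by/\ell)=p_n(by)$. By \eqref{eq.j2},
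\[
q_a(n)\le p_n(by)B^{-n}e^{(b-a)y}=p_n(ay).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.static}(b)]
Summing Lemma \ref{l.point} over lengths at least $n$ gives the upper bound. For the lower bound, let $n$ be large and put $\rho=\ell(1+1/n)$.

If $h=\T$, put $x=n\log\rho/(a(\rho-1))$. Give mass $n^{-2}$ to $x$ and the rest to $\rho x$, and consider a record of length $n$. Since $p_n(ax)=p_n(a\rho x)$, the posterior supposing $H$ false equals the prior. Supposing $H$ true, the posterior odds of $\rho x$ against $x$ are at most $n^2e^{-(b-a)(\rho-1)x}$, which is exponentially small in $n$. Hence $D(n)=\rho(1+O(n^{-2}))>\ell$. Since $bx=nz_\T+O(1)$, \eqref{eq.poisson} gives
\[
\PP_\T(\cP_n)\ge n^{-2}p_n(bx)=\exp\big(-n\psi(z_\T)+O(\log n)\big).
\]

If $h=\F$, put $y=n\rho\log\rho/(b(\rho-1))$. Give mass $n^{-2}$ to $y$ and the rest to $y/\rho$. Now the posterior supposing $H$ true equals the prior. Supposing $H$ false, the odds of $y/\rho$ against $y$ are at most $n^2e^{-(b-a)(1-1/\rho)y}$. Again $D(n)=\rho(1+O(n^{-2}))>\ell$, and $\PP_\F(\cP_n)\ge n^{-2}p_n(ay)$ with $ay=nz_\F+O(1)$.
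\end{proof}

\subsection*{Changing interest}

Let $s=b$ if $H$ is true and $s=a$ if it is false. The record can be generated from three independent ingredients:
\begin{itemize}
\item the hidden variable $\omega$;
\item independent types $i_1,i_2,\dots$, each equal to $i$ with probability $c_i\gamma_i/b$ if $H$ is true and $c_i\alpha_i/a$ if it is false;
\item independent exponential variables $\xi_1,\xi_2,\dots$ of rate $s$.
\end{itemize}
Starting from $t_0=0$, let $t_k$ be the first time at which $\int_{t_{k-1}}^{t_k}I(t)\,dt=\xi_k$, and publish a success of type $i_k$ then.

Given the types, the times $t_1,\dots,t_n$ have density
\[
f_s^n=\E_\omega\Big[\prod_{k\le n}sI(t_k)\cdot e^{-s\int_0^{t_n}I}\Big].
\]
Let $g_s^n$ be the same expression without the factor $sI(t_n)$. It is the likelihood of the first $n-1$ times followed by silence until $t_n$. By Tonelli's theorem,
\[
g_s^n(t_1,\dots,t_{n-1},t)=\int_t^\infty f_s^n(t_1,\dots,t_{n-1},u)\,du,
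\]
and this equals $f_s^{n-1}$ at $t=t_{n-1}$, where $f^0_s=1$. After $n-1$ successes, define the hazard $\lambda_s(t)=f_s^n/g_s^n$, evaluated at $t_n=t$. It is the derivative of $-\log g_s^n$ in $t$, so by induction
\begin{equation}\label{eq.density}
f_s^n=\prod_{k\le n}\lambda_s(t_k)\cdot\exp\Big(-\int_0^{t_n}\lambda_s\Big).
\end{equation}
The densities $f_a^n$ and $f_b^n$ are finite almost everywhere and have the same zeros. Histories on which either is zero or infinite have probability zero under both truth values, and we set both hazards to $0$ after such histories.

The quotient $\lambda_s(t)/s$ is the posterior mean of $I(t)$, given the record before $t$ and the truth value corresponding to $s$. As in \eqref{eq.discount}, define the discount of the $k$th success by
\[
D_k=\frac{\lambda_a(t_k)/a}{\lambda_b(t_k)/b}.
\]
The type of this success multiplies the odds of $H$ by $\ell_{i_k}/B$, and its arrival multiplies them by $\lambda_b(t_k)/\lambda_a(t_k)$. The combined factor is $\ell_{i_k}/D_k$. So a distinguished success is paradoxical exactly when $D_k>\ell$.

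The next lemma says that the two hazards cannot differ greatly at too many of the successes. If they did, the dates would reveal more about $H$ than the variables $\xi_k$ that produced them.

\begin{lemma}\label{l.budget}
Condition on the truth value corresponding to $s$, and let $s'$ be the other element of $\{a,b\}$. Put $X_k=\lambda_{s'}(t_k)/\lambda_s(t_k)$, and for $0<\theta<1$ let
\[
\psi_\theta(x)=\theta^{-1}\log(1-\theta+\theta x)-\log x.
\]
Then
\[
\E\sum_{k\le n}\psi_\theta(X_k)\le n\,\psi(s'/s),\qquad
\limsup_{n\to\infty}\frac1n\sum_{k\le n}\psi_\theta(X_k)\le\psi(s'/s)\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
We have $\psi_\theta(1)=0$, and $\psi_\theta'(x)$ has the sign of $x-1$. In particular $\psi_\theta\ge0$.

Condition on the types. Let $\tilde f^n$ be given by \eqref{eq.density} with the hazard $(1-\theta)\lambda_s+\theta\lambda_{s'}$. Integrating out $t_n,t_{n-1},\dots,t_1$ in turn shows that $\int\tilde f^n\le1$. Evaluating the densities at the observed times, set
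\[
U_n=\frac{\tilde f^n}{f_s^n},\qquad L_n=\frac{f_s^n}{f_{s'}^n},\qquad
K_n=\prod_{k\le n}\frac{se^{-s\xi_k}}{s'e^{-s'\xi_k}},\qquad V_n=\frac{L_n}{K_n}.
\]
Then $\E U_n\le1$. Weighting by $1/K_n$ changes the rate of $\xi_1,\dots,\xi_n$ from $s$ to $s'$, and so changes the density of the times to $f_{s'}^n$. Hence $\E V_n=\int L_nf_{s'}^n=1$.

By \eqref{eq.density},
\begin{align*}
\log U_n&=\sum_{k\le n}\log(1-\theta+\theta X_k)-\theta\int_0^{t_n}(\lambda_{s'}-\lambda_s),\\
\log L_n&=-\sum_{k\le n}\log X_k+\int_0^{t_n}(\lambda_{s'}-\lambda_s).
\end{align*}
Eliminating the integral gives
\begin{equation}\label{eq.budget}
\sum_{k\le n}\psi_\theta(X_k)=\log K_n+\log V_n+\theta^{-1}\log U_n.
\end{equation}
Now $\log K_n$ is a sum of $n$ independent, identically distributed variables of mean $\log(s/s')+(s'-s)/s=\psi(s'/s)$. The first claim follows from \eqref{eq.budget} and the inequality $\log u\le u-1$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $U_n,V_n\le n^2$ for all large $n$. The second claim now follows from \eqref{eq.budget} and the strong law of large numbers.
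\end{proof}

\begin{proof}[Proof of Theorem \ref{t.dynamic}(a)]
Let $J_n=\#\{k\le n:D_k>\ell\}$, and let $\pi>0$ be the $\PP_h$-probability of the distinguished type. The discount $D_k$ is determined by $\omega$, the $\xi$'s and $i_1,\dots,i_{k-1}$, and $i_k$ is independent of all of these. So $Z_n-\pi J_n$ is a martingale with bounded increments. It has mean zero and is almost surely $o(n)$. Since $\E_hA_n=\pi n$ and $A_n/n\to\pi$,
\begin{equation}\label{eq.types}
\frac{\E_hZ_n}{\E_hA_n}=\frac{\E_hJ_n}{n},\qquad \frac{Z_n}{A_n}-\frac{J_n}{n}\to0\quad\text{a.s.}
\end{equation}

There is nothing to prove if $\ell\le\ell_h$, so assume $\ell>\ell_h>B$. If $h=\T$, then $s'/s=1/B$ and $X_k=D_k/B$. The monotonicity of $\psi_\theta$ on each side of $1$ gives
\[
\sum_{k\le n}\psi_\theta(X_k)\ge J_n\,\psi_\theta(\ell/B).
\]
If $h=\F$, then $s'/s=B$ and $X_k=B/D_k$, and the same sum is at least $J_n\,\psi_\theta(B/\ell)$. Apply Lemma \ref{l.budget} and let $\theta\to0$ along a sequence. Since $\psi_\theta\to\psi$ pointwise, we obtain $\E_hJ_n\le\varphi_hn$ and, almost surely, $\limsup J_n/n\le\varphi_h$. Now use \eqref{eq.types}.
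\end{proof}

\begin{proof}[Proof of Theorem \ref{t.dynamic}(b)]
By part (a) and \eqref{eq.types}, it suffices to obtain $\liminf J_n/n\ge\varphi_h$. This concerns only the discounts. If $\ell<\ell_\T$, replacing the level $\ell$ by $\ell_\T$ can only decrease $J_n$ and leaves $\varphi_\T=\varphi_\F=1$. So we may assume $\ell\ge\ell_\T>B$. By \eqref{eq.signs} and the definition of $\varphi_h$,
\begin{equation}\label{eq.phi}
\varphi_\T\,\psi(\ell/B)\le\psi(1/B),\qquad \varphi_\F\,\psi(B/\ell)\le\psi(B).
\end{equation}

Divide time into consecutive blocks of lengths $j=1,2,\dots$. Within block $j$, measure time by $u\in[0,j)$, and put
\[
\rho=\ell+1/j,\qquad \sigma_h=(1-\varphi_h)j+j^{3/4}.
\]
Independently for each block, choose one of three schedules.
\begin{itemize}
\item \emph{High}, with probability $1/(4j^2)$: the interest is $B$ for $u<\sigma_\T$ and $\rho$ afterwards.
\item \emph{Low}, with probability $1/(4j^2)$: the interest is $1/B$ for $u<\sigma_\F$ and $1/\rho$ afterwards.
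\item \emph{Ordinary}, otherwise: the interest is $1$ throughout.
\end{itemize}
The interest stays in $[1/(\ell+1),\ell+1]$. Given either truth value, both the prior and the likelihood factor over blocks. The posterior for the current schedule therefore depends only on the record in the current block.

Let $s$ correspond to the actual truth value, and let $N(u)$ count the successes in block $j$ before time $u$. In an ordinary block, $N$ is a Poisson process of rate $s$. By the maximal form of the Chernoff bound, it satisfies
\begin{equation}\label{eq.regular}
\sup_{u\le j}|N(u)-su|\le j^{2/3}
\end{equation}
except with probability $e^{-\Omega(j^{1/3})}$. By Borel--Cantelli, almost surely every sufficiently late block is ordinary and satisfies \eqref{eq.regular}. Consider such a block.

A schedule and a supposed truth value together predict successes at some rate $sy(v)$. The step function $y$ has at most one jump, and its values lie in a fixed compact subset of $(0,\infty)$. Relative to $y\equiv1$, the log-likelihood of the block before time $u$ is
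\begin{equation}\label{eq.cost}
\int_{[0,u)}\log y\,dN-s\int_0^u(y(v)-1)\,dv=-s\int_0^u\psi(y(v))\,dv+O(j^{2/3}),
\end{equation}
uniformly in $u$. Call $\int_0^u\psi(y(v))\,dv$ the \emph{cost} of the schedule. The logarithms of the prior masses are $O(\log j)$. So a schedule whose cost is lower than both others by $\Omega(j^{3/4})$ has posterior probability $1-o(1/j)$.

Supposing the actual truth value, $y$ is the schedule itself. For $u\ge j^{3/4}$, the ordinary schedule costs $0$, while the high and low schedules cost at least $j^{3/4}\psi(B)$ and $j^{3/4}\psi(1/B)$. The posterior mean of the interest is then $1+o(1/j)$.

Next let $H$ be true but supposed false, and take $\sigma_\T\le u<j$. Now $y$ is the schedule divided by $B$. The ordinary schedule costs $u\psi(1/B)$, and the low one costs more. Since $u-\sigma_\T\le\varphi_\T u-j^{3/4}$, \eqref{eq.phi} shows that the high schedule costs
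\[
(u-\sigma_\T)\,\psi(\rho/B)\le u\,\psi(1/B)-j^{3/4}\psi(\ell/B)+O(1).
\]
The posterior mean of the interest is therefore $\rho+o(1/j)$.

Finally let $H$ be false but supposed true, and take $\sigma_\F\le u<j$. Now $y$ is the schedule multiplied by $B$. The ordinary schedule costs $u\psi(B)$, the high one costs more, and the low one costs
\[
(u-\sigma_\F)\,\psi(B/\rho)\le u\,\psi(B)-j^{3/4}\psi(B/\ell)+O(1).
\]
The posterior mean of the interest is $1/\rho+o(1/j)$.

Thus, under $\PP_h$ and for large $j$, every success in $[\sigma_h,j)$ has discount $\rho+o(1/j)>\ell$. By \eqref{eq.regular}, these account for $s\varphi_hj+O(j^{3/4})$ of the $sj+O(j^{2/3})$ successes in the block. Each late block contains a vanishing fraction of all successes so far. Hence $\liminf J_n/n\ge\varphi_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.dynamic}(c)]
Let $I(t)\equiv\cI$. The counts up to time $t$ follow the static model with interest $t\cI$. If $t_{n+1}=t$, the formulas for $f_s^{n+1}$ and $g_s^{n+1}$ show that $D_{n+1}$ equals the discount $D(n)$ of that model. Let $S_n$ be the set of $t$ for which this discount exceeds $\ell$. For fixed $C$, Lemma \ref{l.point} gives
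\begin{align*}
\PP_h\big(\cI\le C,\ t_{n+1}\le n^2,\ D_{n+1}>\ell\big)
&=\int_{S_n\cap[0,n^2]}\E\big[s\cI\,p_n(st\cI)\,\mathbf 1_{\cI\le C}\big]\,dt\\
&\le sCn^2e^{-n\psi(z_h)}.
\end{align*}
This is summable in $n$. Almost surely $t_{n+1}/n\to1/(s\cI)$, so $t_{n+1}\le n^2$ for all large $n$. Apply Borel--Cantelli for each integer $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.first}]
Write $f_s=f_s^1$ and $g_s=g_s^1$ for the density and survival function of $t_1$, and put $x=d\ell/B>1$. Let $S=\{t:\lambda_a(t)>x\lambda_b(t)\}$, where the hazards are those for the empty record. Since the first type is independent of $t_1$ given the truth value, $P_h=\PP_h(t_1\in S)$.

We have $g_a\ge g_b$, because $g_s(t)=\E_\omega e^{-s\int_0^tI}$. Hence $f_a=\lambda_ag_a\ge xf_b$ on $S$, and
\begin{equation}\label{eq.first}
P_\F\ge xP_\T.
\end{equation}
Given $\omega$, the event $t_1\in S$ says that $\xi_1$ lies in a certain set. Let $p(\omega)$ be the measure of this set under the exponential law of rate $a$. The density ratio $be^{-bu}/(ae^{-au})$ decreases in $u$. So among all sets of that measure, a right tail has the least measure under the law of rate $b$, namely $p(\omega)^B$. By Jensen's inequality,
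\[
P_\T\ge\E_\omega\,p(\omega)^B\ge P_\F^{\,B}.
\]
Together with \eqref{eq.first}, this gives $P_\F\le x^{-1/(B-1)}$, and then $P_\T\le x^{-B/(B-1)}$.

For sharpness, fix $u>u_0:=(\log x)/(b-a)$. Call $[2m-2,2m-1)$ \emph{day} $m$ and $[2m-1,2m)$ \emph{night} $m$. Let $M$ be large, put $\eta=M^{-1/3}$, and choose $\omega$ uniformly from $\{1,\dots,M\}$. The interest is $u$ on day $\omega$, is $\eta$ on every night $m\ge\omega$, and is $0$ at all other times. For $t=2m-1+v$ with $0\le v<1$ and $m\le M$,
\[
f_s(t)=\frac1M\sum_{j=0}^{m-1}s\eta\,e^{-s(u+(j+v)\eta)},\qquad g_s(t)=\frac{M-m}{M}+\frac{f_s(t)}{s\eta}.
\]
Restrict to the nights with $\sqrt M\le m\le M-\sqrt M$. On these, $m\eta\to\infty$ and $1/\eta=o(M-m)$ as $M\to\infty$. Summing the geometric series gives, uniformly,
\[
f_s(t)=(1+o(1))\frac{e^{-su}}{M},\qquad g_s(t)=(1+o(1))\frac{M-m}{M}.
\]
Thus $\lambda_a/\lambda_b\to e^{(b-a)u}>x$, so these nights lie in $S$ for large $M$. Also $g_b/g_a\to1$ on them, so the posterior just before such a first success tends to the prior. The probability that $t_1$ falls in one of these nights tends to $e^{-su}$. Finally,
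\[
e^{-bu_0}=x^{-B/(B-1)},\qquad e^{-au_0}=x^{-1/(B-1)}.
\]
Taking $u$ close to $u_0$ and then $M$ large completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW}
R.~Atar and T.~Weissman.
Mutual information, relative entropy, and estimation in the Poisson channel.
\emph{IEEE Transactions on Information Theory}, 58(3):1302--1318, 2012.

\bibitem{berk}
R.~H. Berk.
Limiting behavior of posterior distributions when the model is incorrect.
\emph{Annals of Mathematical Statistics}, 37(1):51--58, 1966.

\bibitem{CH}
C.~P. Chambers and P.~J. Healy.
Reversals of signal-posterior monotonicity for any bounded prior.
\emph{Mathematical Social Sciences}, 61(3):178--180, 2011.

\bibitem{CP}
M.~Chikina and W.~Pegden.
The paradoxical nature of easily improvable evidence.
arXiv:2205.14016, 2022.

\bibitem{gunn}
L.~J. Gunn, F.~Chapeau-Blondeau, M.~D. McDonnell, B.~R. Davis, A.~Allison, and D.~Abbott.
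Too good to be true: when overwhelming evidence fails to convince.
\emph{Proceedings of the Royal Society A}, 472(2187):20150748, 2016.

\bibitem{heinsalu}
S.~Heinsalu.
Reversals of signal-posterior monotonicity imply a bias of screening.
arXiv:1910.03117, 2019.

\bibitem{ioannidis}
J.~P.~A. Ioannidis.
Why most published research findings are false.
\emph{PLoS Medicine}, 2(8):e124, 2005.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}.
Springer, second edition, 2003.

\bibitem{JZ}
W.~Jiang and C.-H. Zhang.
General maximum likelihood empirical Bayes estimation of normal means.
\emph{Annals of Statistics}, 37(4):1647--1684, 2009.

\bibitem{nissen}
S.~B. Nissen, T.~Magidson, K.~Gross, and C.~T. Bergstrom.
Publication bias and the canonization of false facts.
\emph{eLife}, 5:e21451, 2016.

\bibitem{post}
R.~A.~J. Post, E.~R. van den Heuvel, and H.~Putter.
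The built-in selection bias of hazard ratios formalized using structural causal models.
\emph{Lifetime Data Analysis}, 30(2):404--438, 2024.

\bibitem{sun}
F.~Sun and S.~Guo.
When more evidence hurts: publication-bias drift and principled stopping for biomedical causal search.
arXiv:2609.24101, 2026.

\bibitem{vaupel}
J.~W. Vaupel and A.~I. Yashin.
Heterogeneity's ruses: some surprising effects of selection on population dynamics.
\emph{The American Statistician}, 39(3):176--185, 1985.

\end{thebibliography}

\appendix

\section{The setting with some published failures}\label{s.failures}

Chikina and Pegden note that their paradox disappears if every outcome is published. Theorem \ref{t.static} determines how many failures must be published to remove it from typical long records, whatever the prior.

Take interest to be constant, and assume $\alpha_i<\gamma_i<1$ for all $i$. As in \cite{CP}, the number of attempts of type $i$ is Poisson with mean $c_i\cI$. Suppose that each failure is published independently with probability $\tau\in(0,1)$, and count published failures in the length of the record. With $c=\sum_ic_i$, put
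\[
B_\tau=\frac{(1-\tau)b+\tau c}{(1-\tau)a+\tau c}.
\]

\begin{corollary}
If $B_\tau<\ell\log\ell/(\ell-1)$, then $\PP_\T(\cP_n)$ and $\PP_\F(\cP_n)$ decay exponentially in $n$, uniformly over all priors. If $B_\tau>\ell\log\ell/(\ell-1)$, then for every $n$ the supremum of $\PP_\F(\cP_n)$ over all priors is $1$.
\end{corollary}
\begin{proof}
By Poisson splitting, the published failures of type $i$ behave as a further type, with frequency $\tau c_i$ and parameters $(1-\alpha_i,1-\gamma_i)$. Our model allows such types, since only the pooled ratio and the distinguished strength were required to exceed $1$. The pooled ratio is now $B_\tau>1$. By \eqref{eq.thresholds} with $B_\tau$ in place of $B$, the two cases are $\ell>\ell_\F$ and $\ell<\ell_\F$. Since $\ell_\F>\ell_\T$, both claims follow from Theorem \ref{t.static}.
\end{proof}

Consider the weak successes in our numerical example, for which $\ell=4$. By \eqref{eq.gamma}, no gamma prior makes them paradoxical once $B_\tau\le4$, which requires publishing about $12.5\%$ of failures. The threshold for protecting typical long records against all priors is about $36.8\%$.

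\end{document}
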